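# The Order-Rigidity Theorem: Learning Consequences and Welfare Jointly from Dominance Verdicts

Claude

*Autonomous unpublished manuscript*

## Abstract

In reinforcement learning from world feedback, one policy dominates another when the difference of their consequence vectors lies in a welfare cone. We ask what can be learned when neither the consequences nor the cone is observed and each comparison returns one bit. The consequences of $n$ policies are drawn from an unknown density, bounded above and below on a domain in $\mathbb R^d$, $d\ge3$. The unknown convex cone is assumed *rigid*, a linear-algebraic condition that holds on an open dense set of cones and is necessary for recovery up to affine maps. Error is measured after an affine change of coordinates, on all but a fixed small fraction of policies and boundary directions.

We prove that, with any fixed confidence, every nondegenerate $d$-dimensional model that gets a fraction $\delta$ of the verdicts wrong has error $O(\delta+n^{-\min(1,4/d)})$ in both the consequences and the cone. No smoothness is assumed. The rate $n^{-\min(1,4/d)}$ is minimax optimal over compact families of rigid cones with nonempty interior. For $d\ge4$, it is also the optimal rate when the consequences are revealed. From $m\in[n,n^2]$ randomly sampled noisy verdicts the error is $O(n\log n/m+m^{-2/d})$, which is optimal among nonadaptive designs up to the logarithm. The estimators are not computationally efficient.

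## 1 Introduction

Identifiability theory for reward learning describes what feedback leaves undetermined [Skalse et al., 2023]. Noiseless comparisons of finitely many alternatives reveal only the ranking of their rewards. Cardinal information usually comes from a known noise model, known features, or lotteries.

Saravanan [2026] proposed making the welfare order the target of inference. Each policy has a consequence vector $c^\pi$, and
$$\pi\succeq\pi'\iff c^\pi-c^{\pi'}\in C$$
for a cone $C$. For a known polyhedral cone and known linear channels, he showed that the order is identifiable exactly when every facet normal is observable. He left the joint learning of the consequence map and the welfare order open.

The normals of a pointed cone span the space, so his criterion says that the channels determine every consequence difference. This raises a basic question. Is learning the order really as demanding as learning the consequences, or is this an artifact of linear channels and a known cone?

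We study the question with the weakest natural feedback: bare dominance verdicts, with no features, no measurements, and an unknown cone. Under the assumptions of Section 2 we obtain three results.

1. **Order rigidity.** For a rigid cone, any nondegenerate $d$-dimensional model that predicts the verdicts with error $\delta$ recovers most consequences and most of the cone's boundary, up to an affine map, with error $O(\delta+n^{-\min(1,4/d)})$. For cones with boundedly many facets the second term is $1/n$.
2. **Minimax rates.** Over compact families of rigid cones with nonempty interior, the rate is sharp with no logarithmic loss. The joint problem is only as hard as the harder of its two halves: locating the policies given the cone ($d=3$), or finding the cone given the policies ($d\ge4$). We also treat sparse, noisy verdicts.
3. **Necessity.** For every nonrigid cone, a nonaffine distortion of the consequences preserves all verdicts.

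The closest conceptual predecessors are theorems stating that order isomorphisms are affine [Alexandrov and Ovchinnikova, 1953, Zeeman, 1964, Noll and Schäffer, 1978, Artstein-Avidan and Slomka, 2012, Lemmens et al., 2019], and the uniqueness theorem of conjoint measurement [Luce and Tukey, 1964]. These concern exact relations on infinite sets. Our qualitative step, Proposition 3.3, belongs to that tradition, and the new content here is the rate. Finite-sample results for ordinal embedding use distance comparisons in a known geometry [Kleindessner and von Luxburg, 2014, Arias-Castro, 2017, Ellenberg and Jain, 2019]. Lyu and Fu [2022] give finite-sample bounds for removing smooth sensor distortions from numerical readings. Madsen [2026] proves approximate uniqueness of causal-set embeddings using volume information, which is unavailable when the density is unknown. The exponent $4/d$ is the classical one for estimating a convex body in $\mathbb R^{d-1}$ from $n^2$ labeled points [Mammen and Tsybakov, 1995]. Here those points are unobserved and dependent.

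Our proof borrows the blow-up method of regularity theory [Evans, 1986] and a self-correction idea from linearity testing [Blum et al., 1993]. The linear stability estimate is in the spirit of Friesecke et al. [2002].

Section 2 sets up the model, and Section 3 introduces rigid cones. Section 4 gives the rates, and Section 5 shows that rigidity is necessary. The appendices contain the remaining proofs.

## 2 Framework: policies, consequences, welfare, and verdicts

Policies $\pi_1,\dots,\pi_n$ have consequences $x_i=c^{\pi_i}\in\mathbb R^d$, where $d\ge3$ is known. The *verdict* on the ordered pair $(i,k)$ is $\mathbb I\{x_i-x_k\in C\}$.

Write $z=(\xi,t)\in\mathbb R^{d-1}\times\mathbb R$. A cone is *$\Lambda$-proper* if
$$C=\{z:g(z)\ge0\},\qquad g(z)=t-\gamma(\xi),$$
where the *gauge* $\gamma$ is sublinear and $|\xi|/\Lambda\le\gamma(\xi)\le\Lambda|\xi|$. Every closed, pointed convex cone with nonempty interior has this form in suitable coordinates. The distance between two cones is the supremum distance between their gauges on the unit sphere. The $\Lambda$-proper cones form a compact set, and their gauges are $\Lambda$-Lipschitz.

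**Assumption 2.1** (Main-text regime). (i) The $x_i$ are i.i.d. with an unknown density $\mu$ supported on a connected open subset $U$ of the unit ball, and $1/L\le\mu\le L$ on $U$. (ii) The cone $C$ lies in a compact family $\mathcal C$ of $\Lambda$-proper cones that are rigid in the sense of Definition 3.1.

**Definition 2.2** (Explanations). An *explanation* consists of points $y_1,\dots,y_n\in\mathbb R^d$ and a convex cone $C'$. Its *discordance* is
$$\delta=n^{-2}\,\#\big\{(i,k):\mathbb I\{y_i-y_k\in C'\}\ne\mathbb I\{x_i-x_k\in C\}\big\}.$$
It is *admissible* if $C'$ is $\Lambda$-proper, all $|y_i|\le\Lambda$, and every ball of radius $\rho\ge n^{-1/(2d)}$ contains at most $\Lambda n\rho^d$ of the $y_i$.

Admissibility excludes collapsed explanations. It does not require $C'$ to be rigid. By Chernoff's bound, if $\Lambda\ge\Lambda_0(d,L)$, then the truth and its rounding to the grid $n^{-1}\mathbb Z^d$ are admissible with probability tending to one.

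**Definition 2.3** (Recovery error). For $p\in(0,1)$, let $\mathrm{err}_p$ be the infimum of all $s$ for which some invertible affine map $T$, with linear part $T_0$, satisfies:

1. $|Ty_i-x_i|\le s$ for all but $pn$ indices;
2. $T_0C'$ is $2\Lambda$-proper, and its gauge is within $s$ of $\gamma$ on all but a fraction $p$ of the unit sphere.

The affine map is unavoidable, since transforming the points and the cone together changes no verdict. Throughout, $K$ and $c$ denote positive constants that do not depend on $n$.

## 3 Exact identifiability from rigid cones

A boundary point $z=(\xi,\gamma(\xi))$ with $\xi\ne0$ is *regular* if $\gamma$ is differentiable at $\xi$. Its *normal* is $\nu(z)=(-\nabla\gamma(\xi),1)$. Positive multiples of $z$ are regular with the same normal, and $\nu(z)\cdot z=0$. Any two distinct normals are linearly independent.

**Definition 3.1** (Rigidity). Let $\mathcal Q(C)$ be the space of symmetric bilinear maps $Q:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ such that
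$$\nu(z)\cdot Q(a,z)=0\qquad\text{for all }a\in\mathbb R^d\text{ and all regular }z.$$
The cone is *rigid* if $\mathcal Q(C)=\{0\}$.

This space is the first prolongation of the Lie algebra of linear symmetries of $C$.

**Proposition 3.2** (Rigidity is generic). *Rigid cones form an open dense set of proper cones. A polyhedral cone is rigid if its facet normals still span $\mathbb R^d$ after any one is deleted.*

In particular, every sufficiently small closed ball around a rigid cone is a family $\mathcal C$ with nonempty interior.

**Proposition 3.3** (Identifiability in the limit). *Let $n\to\infty$. Suppose the true cones converge to a rigid cone $C$, and the empirical law of the $x_i$ converges to a density satisfying Assumption 2.1(i). Consider admissible explanations with $\delta\to0$. Along a subsequence, there is an invertible affine $T$ such that $T_0C'\to C$ and $Ty_i-x_i\to0$ for all but $o(n)$ indices.*

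*Proof sketch.* A limit of the explanations is a monotone map $f$, hence differentiable almost everywhere. The fields $Df^{-1}$ and $Df^{-1}f$ satisfy linear equations along the boundary of the cone, and rigidity then forces $f$ to be affine. See Appendix B. □

## 4 Statistical complexity and optimal recovery

Put
$$\varepsilon_n=n^{-\min(1,4/d)}.$$

**Theorem 4.1** (Minimax lower bound). *Work under Assumption 2.1 with any fixed $\mu$. There are $p_1,c>0$ such that the following holds for $p\le p_1$, all large $n$, and $n\le m\le n^2$. Let an estimator see noiseless verdicts on $m$ pairs chosen independently of the data.*

1. *For every $C\in\mathcal C$, even if $C$ is revealed, $\mathbb P(\mathrm{err}_p\ge cn/m)\ge1/2$.*
2. *If $\mathcal C$ has nonempty interior, then even if the $x_i$ are revealed, some $C\in\mathcal C$ has $\mathbb P(\mathrm{err}_p\ge cm^{-2/d})\ge1/2$.*

*Proof sketch.* A constant fraction of the points can move by order $n/m$ without changing a queried verdict. Likewise, most boundary bumps of width $m^{-1/d}$ and small height of order $m^{-2/d}$ contain no queried difference. See Appendix E. □

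**Theorem 4.2** (Order rigidity). *Work under Assumption 2.1 and fix $p\in(0,1)$. There is $K=K(p,d,U,L,\Lambda,\mathcal C)$ such that, for every $n$, $\mu$ and $C\in\mathcal C$, with probability at least $1-p$ all admissible explanations simultaneously satisfy*
$$\mathrm{err}_p\le K(\delta+\varepsilon_n).$$
*If $C$ and $C'$ are polyhedral with at most $R$ facets, then $\varepsilon_n$ can be replaced by $1/n$, with $K$ depending also on $R$.*

*Proof sketch.* By Proposition 3.3 we may assume that the displacements $u_i=y_i-x_i$ are small. Let $s$ be the best error attainable on most of a fixed ball, and suppose $s\gg\delta+\varepsilon_n$. Consider pairs whose difference lies within $h\ll s$ of $\partial C$. Each correct verdict on such a pair gives a nearly linear inequality for $\nu\cdot(u_k-u_i)$.

Two steps along nonparallel pieces of $\partial C$ spread mass over an open set. This first removes outliers, and then makes $u/s$ converge to a continuous field. Rigidity forces that field to be affine. Subtracting it improves on $s$, which is a contradiction.

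The argument needs many pairs in the boundary layer for each policy, so $nh\gg1$. It also needs many pairs in each of the $h^{-(d-2)/2}$ cells that resolve a convex boundary, so $n^2h^{d/2}\gg1$. Together these say $h\gg\varepsilon_n$. The full proof is in Appendices C and D. □

**Corollary 4.3** (Joint minimax rate). *Suppose also that $\mathcal C$ has nonempty interior, $\Lambda\ge\Lambda_0(d,L)$, and $p\le p_1$. Given all verdicts, the minimax rate in probability for $\mathrm{err}_p$ is $n^{-\min(1,4/d)}$. Any admissible explanation that reproduces the verdicts attains it.*

*Proof.* Such an explanation exists with probability tending to one. Apply Theorem 4.2 with $\delta=0$ and Theorem 4.1 with $m=n^2$. □

**Corollary 4.4** (Sparse, noisy verdicts). *Work under Assumption 2.1 with $\Lambda\ge\Lambda_0(d,L)$. Sample $m\in[n,n^2]$ ordered pairs uniformly with replacement, and flip each verdict independently with probability at most $\eta<1/2$. For each $p$ and all large $n$, some estimator satisfies, with probability at least $1-p$,*
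$$\mathrm{err}_p\le K\Big(\frac{n\log n}{m}+m^{-2/d}\Big),$$
*where $K$ depends also on $\eta$.*

*Proof.* Let $\mathcal F$ consist of the admissible explanations with points in $n^{-1}\mathbb Z^d$ and cone in a fixed minimal $m^{-2/d}$-net. Bounded convex bodies in $\mathbb R^{d-1}$ have metric entropy $O(s^{-(d-2)/2})$ at scale $s$ [Bronshtein, 1976], and gauges are their support functions. Hence $\log|\mathcal F|=O(n\log n+m^{1-2/d})$.

Rounding the truth gives an explanation with expected discordance $O(1/n+m^{-2/d})$. It lies in $\mathcal F$ with probability tending to one.

Choose the member of $\mathcal F$ with the fewest observed mistakes. Given the $x_i$, an explanation's excess loss over the truth has mean in $[(1-2\eta)\delta,\delta]$ and variance at most $\delta$. Bernstein's inequality and a union bound give $\delta=O(1/n+m^{-2/d}+\log|\mathcal F|/m)$ with probability at least $1-p/2$. Apply Theorem 4.2 with $p/2$. □

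**Takeaway.** Theorem 4.2 does not depend on how an explanation was found. For a rigid cone, any feedback method that fits the welfare order with an admissible model has also measured most of the consequences, to accuracy of order $\delta+\varepsilon_n$.

## 5 Separation from scalar rewards

A scalar reward can be distorted by any increasing map without changing a comparison. Nonrigid cones retain part of this freedom.

**Theorem 5.1** (Rigidity is necessary). *If $C$ is not rigid, there is a nonaffine analytic diffeomorphism $\Phi$, defined near the closed unit ball, such that*
$$\Phi(x')-\Phi(x)\in C\iff x'-x\in C.$$

*Proof.* Take $0\ne Q\in\mathcal Q(C)$, and let $\Phi$ be the flow of $\dot x=Q(x,x)$ for a short time $\tau>0$. Then $\Phi(x)=x+\tau Q(x,x)+O(|x|^3)$, so $\Phi$ is not affine.

Every subgradient of $\gamma$ is a convex combination of limits of gradients [Rockafellar, 1970, Theorem 25.6]. So $A=Q(a,\cdot)$ satisfies $\nu\cdot Az=0$ for every $z\in\partial C$ and every supporting normal $\nu$ at $z$. By the criterion of Schneider and Vidyasagar [1970], this implies $e^{\tau' A}C=C$ for all real $\tau'$.

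The difference $w=x'-x$ of two trajectories solves $\dot w=Q(x+x',w)$. This is a linear equation with coefficients in the Lie algebra of the symmetry group of $C$. Its solution operator therefore maps $C$ onto $C$. □

The Pareto cone is not rigid: take $Q(a,b)=a_1b_1e_1$. The same map works for any cone with a scalar reward as a direct factor. The Lorentz and semidefinite cones are also not rigid.

## 6 Discussion and scope

For a generic incomplete welfare order, verdicts carry cardinal information. Learning the order and learning the consequences are then quantitatively linked, even when the cone is unknown.

The results have limits. The dimension is known and explanations must be admissible. The error discards a fraction $p$ of policies and directions, and the constants come from compactness. The estimators use exhaustive search. For $d\ge5$ we determine the joint rate, but the consequences alone may be recoverable faster. Efficient estimators, adaptive queries, and rates modulo the nonlinear symmetries of nonrigid cones are not treated here.

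## A Preliminaries on rigid cones

We use the following fact [Rockafellar, 1970, Theorem 24.5]. If finite convex functions $\gamma_j$ converge to $\gamma$, if $\xi_j\to\xi$, and if $\gamma$ is differentiable at $\xi$, then all subgradients of $\gamma_j$ at $\xi_j$ converge to $\nabla\gamma(\xi)$.

**Lemma A.1** (Spanning normals). *Let $C$ be rigid and $\omega\ne0$. The normals of the regular points $z$ with $\omega\cdot z\ne0$ span $\mathbb R^d$. In particular, the normals different from any given normal span $\mathbb R^d$.*

*Proof.* If $v\ne0$ were orthogonal to all of them, then $Q(a,b)=(\omega\cdot a)(\omega\cdot b)v$ would lie in $\mathcal Q(C)$. For the last claim, let $\omega$ be the given normal. □

**Lemma A.2** (Linear rigidity). *Let $C$ be rigid, and let $X$ be a locally integrable vector field on a connected open set. Suppose that, for every sufficiently short regular $z$, the function $x\mapsto\nu(z)\cdot(X(x+z)-X(x))$ is almost everywhere constant. Then $X$ is almost everywhere equal to an affine map.*

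*Proof.* Mollification preserves the hypothesis locally, so assume $X$ is smooth. Differentiate in $x$ along $a$, replace $z$ by $\tau z$, and differentiate at $\tau=0$. This gives $\nu(z)\cdot D^2X(x)(a,z)=0$. Hence $D^2X(x)\in\mathcal Q(C)=\{0\}$. □

*Proof of Proposition 3.2.* Let $C_j\to C$, and let $Q_j\in\mathcal Q(C_j)$ have norm one. Each regular point of $C$ is a limit of regular points of $C_j$, and the normals converge. So every limit point of $Q_j$ lies in $\mathcal Q(C)$. This proves openness.

Let $C$ be polyhedral with facet normals $\nu_j$, and let $Q\in\mathcal Q(C)$. Facet $j$ spans $\nu_j^\perp$, so
$$\nu_j\cdot Q(a,b)=\lambda_j(\nu_j\cdot a)(\nu_j\cdot b)$$
for some $\lambda_j$. Write $\nu_j=\sum_l\alpha_l\nu_l$ in a basis of other normals. At least two $\alpha_l$ are nonzero. In the coordinates $t_l=\nu_l\cdot a$,
$$\lambda_j\Big(\sum_l\alpha_lt_l\Big)^2=\sum_l\alpha_l\lambda_lt_l^2 .$$
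Comparing cross terms gives $\lambda_j=0$. Thus $Q=0$. Polyhedral cones with more than $d$ facets and normals in general position are dense, which proves density. □

## B Proof of identifiability in the limit

We prove Proposition 3.3. Pass to a subsequence along which the competing cones converge to a cone $C'$ and the empirical law of $(x_i,y_i)$ converges to a law $\Pi$. Its first marginal is the limiting density $\mu$. Its second marginal has bounded density, by admissibility. Since $\delta\to0$, any two points $(x,y),(x',y')$ of the support of $\Pi$ satisfy
$$x'-x\in\operatorname{int}C\Rightarrow y'-y\in C',\qquad y'-y\in\operatorname{int}C'\Rightarrow x'-x\in C.\tag{B.1}$$

**Step 1: the limit map.** For each $x\in U$, choose $f(x)$ with $(x,f(x))$ in the support. A real function that is monotone with respect to a simplicial cone is differentiable almost everywhere [Chabrillac and Crouzeix, 1987]. Applying this to a basis of functionals that are nonnegative on $C'$ shows that $f$ is differentiable almost everywhere.

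At a continuity point $x$, (B.1) shows that $f(x)$ was the only possible choice. So $\Pi$ is the law of $(x,f(x))$.

At a point of differentiability, $f$ maps a ball of mass at least $c\rho^d$ into a set of volume $O((|\det Df|+o(1))\rho^d)$. The second marginal has bounded density, so $Df$ is invertible there. Then (B.1) gives $Df\,C=C'$. Put $P=Df^{-1}$.

**Step 2: $P$ is integrable.** Let $t(\cdot)$ denote the last coordinate, and define
$$\varphi(y)=\sup\big(\{t(x):x\in U,\ y-f(x)\in\operatorname{int}C'\}\cup\{-1\}\big).$$
This function is bounded and $C'$-monotone, and $\varphi(f(x))\le t(x)$ by (B.1). Fix $v\in\operatorname{int}C'$ and put $a=P(x)v/2$. For small $\tau>0$, the vector $f(x)+\tau v-f(x+\tau a)$ lies in $\operatorname{int}C'$. Hence
$$\varphi(f(x)+\tau v)-\varphi(f(x))\ge\tau\,t(a).$$
The left side is nonnegative. Its $\mu$-integral is at most a constant times the integral of $\varphi(y+\tau v)-\varphi(y)$ over a ball, which is $O(\tau)$. By Fatou's lemma $t(Pv)$ is integrable. Since $Pv\in C$, so is $|Pv|$. The vectors $v$ span $\mathbb R^d$, so $P$ is integrable.

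**Step 3: linear equations.** Let $z$ be regular with normal $\nu$, and let $f$ be differentiable at $x$ and $x+z$. By (B.1) and continuity, $f(x+z)-f(x)\in\partial C'$. Let $\nu'\neq0$ be a supporting normal of $C'$ there.

If $\nu\cdot(b-a)>0$, then $z+\tau(b-a)\in\operatorname{int}C$ for small $\tau>0$. By (B.1),
$$\nu'\cdot\big(Df(x+z)b-Df(x)a\big)\ge0 .$$
The left side is therefore $\lambda\,\nu\cdot(b-a)$ for some $\lambda\ge0$, and $\lambda>0$ by invertibility. Thus $\nu^\top P(x)=\nu'^\top/\lambda=\nu^\top P(x+z)$. Since $\nu'\cdot(f(x+z)-f(x))=0$, we also get
$$\nu\cdot(Pf)(x+z)=\nu\cdot(Pf)(x).$$
By Lemma A.2, the columns of $P$ and the field $Pf$ are affine. So $f$ agrees almost everywhere with a rational map, which we again call $f$.

**Step 4: $f$ is affine.** On a ball where $\det P\ne0$, continuity gives $Df=P^{-1}$ and $Df\,C=C'$ everywhere. For regular $z$, the function $x\mapsto\nu(z)\cdot P(x_0)Df(x)z$ is nonnegative and vanishes at $x_0$. Its derivative at $x_0$ is therefore zero, so $P(x_0)D^2f(x_0)\in\mathcal Q(C)=\{0\}$. Hence $f$ is affine on the ball, and so everywhere. Take $T=f^{-1}$. □

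## C Boundary layers and sampling estimates

Write $\varepsilon=\varepsilon_n$ in the general case and $\varepsilon=1/n$ in the polyhedral case of Theorem 4.2. We may assume $n\ge3$ and $L\ge1$.

**Layer kernels.** A *patch* is a probability density $\psi$ on $\mathbb R^{d-1}$ proportional to $(\rho-|\xi-\xi_*|)_+$, with $\xi_*$ and $\rho<|\xi_*|$ rational. For dyadic $h\in[\varepsilon,1]$, define probability densities on $\mathbb R^d$ by
$$W^+(z)=\frac{\psi(\xi)}h\,\mathbb I\{0\le g(z)\le h\},\qquad W^-(z)=\frac{\psi(\xi)}h\,\mathbb I\{-h\le g(z)<0\}.$$
These and their reflections $W^\pm(-z)$ are the *layer kernels*.

**Edges.** Split the indices into classes $I_a$ by their residue $a$ modulo $3$. For a layer kernel $W$, put
$$w_{ik}=\frac{W(x_k-x_i)}{|I_{a+1}|\,\mu(x_k)}\quad(i\in I_a,\ k\in I_{a+1}),\qquad(Mv)_i=\sum_kw_{ik}v_k,$$
with all other weights zero. An *edge* is a pair of positive weight. Let $\xi_{ik}$ be the $\xi$-part of $x_k-x_i$, or of $x_i-x_k$ for a reflected kernel. An index $i$ is *interior* if $x_i+\operatorname{supp}W\subset U$.

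For a second kernel $W'$ of the same width, with operator $M'$, define
$$(Sv)_i=\frac1{|I_{a+2}|}\sum_{l\in I_{a+2}}(W*W')(x_l-x_i)\frac{v_l}{\mu(x_l)}\qquad(i\in I_a).$$

**Cells.** Cut the faces of $[-1,1]^{d-1}$ into cubes of side $\ell$. The cones over these cubes are the *cells*, and there are $N\asymp\ell^{-(d-2)}$ of them. Take $1/\ell=\lceil h^{-1/2}\rceil$ in the general case and $1/\ell=\lceil n^{1/(d-2)}\rceil$ in the polyhedral case. In both cases,
$$\frac1{nh}+\frac N{n^2h}=O(\varepsilon/h).\tag{C.1}$$

**Lemma C.1** (Sampling estimates). *Each of the following has expectation $O((\varepsilon/h)^{1/4})$, with a constant depending only on $d$, $L$ and the patches:*
$$D_1=\frac1n\sum_i\Big[\Big(\sum_kw_{ik}-2\Big)_+^2+\Big(\sum_kw_{ki}-2L^2\Big)_+^2\Big],$$
$$D_2=\sup_b\frac1n\sum_{i\text{ interior}}\Big|\sum_kw_{ik}b(\xi_{ik})-\int\psi b\Big|,$$
$$D_3=\sup_{\|v\|_\infty\le1}\frac1n\sum_{i\text{ interior}}\big|(MM'v)_i-(Sv)_i\big|.$$
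*Here $b$ ranges over functions that are constant on cells and bounded by one.*

*Proof.* We treat each class $I_a$ separately and use the symmetrization and contraction inequalities for Rademacher averages [Ledoux and Talagrand, 1991, Chapters 4 and 6].

*The bound on $D_1$.* Given $x_i$, the two sums have means at most $1$ and $2L^2$, and variances $O(1/(nh))$.

*The bound on $D_2$.* For a cell $c$, let $W_c$ be the restriction of $W$ to that cell and $\psi(c)=O(1/N)$ its mass. For interior $x$, put
$$Y_c(x,x')=\frac{W_c(x'-x)}{\mu(x')}-\psi(c),$$
and put $Y_c=0$ otherwise. This function is centered in $x'$, and $\mathbb EY_c^2=O(1/(Nh))$. Let $F_c(x)$ be the average of $Y_c(x,x_k)$ over $k\in I_{a+1}$, and let $F_b=\sum_cb_cF_c$. We must bound the supremum over $b$ of the average of $|F_b(x_i)|$ over $i\in I_a$.

Condition on the class $I_{a+1}$. By symmetrization and contraction, replacing this average by $\int|F_b|\,d\mu$ costs, in expectation, at most a constant times
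$$\sum_c(\mathbb EF_c^2/n)^{1/2}=O\big((N/(n^2h))^{1/2}\big).$$
Next, by Cauchy–Schwarz,
$$\sup_b\Big(\int|F_b|\,d\mu\Big)^2\le\sum_{c,c'}\Big|\int F_cF_{c'}\,d\mu\Big|.$$
Expand each product as a double average over $k,k'\in I_{a+1}$. The terms with $k=k'$ contribute $O(n^{-1})\,\mathbb E(\sum_c|Y_c|)^2=O(1/(nh))$ in total.

For fixed $c,c'$, the other terms form a U-statistic with kernel
$$J(x',x'')=\int Y_c(x,x')Y_{c'}(x,x'')\,d\mu(x),$$
which is centered in each argument. We have $\sup|J|=O(1/(Nh))$ and $\mathbb E|J|=O(N^{-2})$. The U-statistic therefore has $L^2$ norm $O(n^{-1}(N^3h)^{-1/2})$. Summing over $N^2$ pairs of cells gives $O((N/(n^2h))^{1/2})$. Now use (C.1).

*The bound on $D_3$.* Write the absolute values using signs $\alpha_i$, with $\alpha_i=0$ for noninterior $i$. Put
$$F(x)=\frac1{|I_a|}\sum_{i\in I_a}\alpha_iW(x-x_i),\qquad G(x)=\frac1{|I_{a+2}|}\sum_{l\in I_{a+2}}\frac{v_lW'(x_l-x)}{\mu(x_l)}.$$
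We must bound, uniformly in $\alpha$ and $v$, the difference between the average of $FG/\mu$ over the class $I_{a+1}$ and its mean $\int_UFG$.

For fixed $x$, the envelopes of $F$ and $G$ obtained with all coefficients equal to one are independent. They have means at most $L$ and variances $O(1/(nh))$. So clipping $F$ and $G$ to $[-2L,2L]$ costs $O((nh)^{-1/2})$ in expectation.

For the clipped functions, use $4FG=(F+G)^2-(F-G)^2$, symmetrization and contraction. The expected deviation is bounded by a constant times the Rademacher averages of the classes $\{F\}$ and $\{G\}$. With random signs $\epsilon_k$, the first is at most
$$\mathbb E\Big|\frac1{|I_{a+1}|}\sum_{k\in I_{a+1}}\epsilon_kW(x_k-x_i)\Big|=O((nh)^{-1/2}),$$
and the second is bounded in the same way. □

**Good samples.** For each pair of patches and each choice of signs and reflections, form the variable
$$\sum_h(h/\varepsilon)^{1/8}(D_1+D_2+D_3).$$
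For each rational box and each class, form $\sqrt n$ times the absolute difference between the empirical and true masses of the box. Enumerate all these variables as $Z_1,Z_2,\dots$. Then $\mathbb EZ_q\le c_q$, where $c_q$ does not depend on $n$, $C$ or $\mu$.

Call the sample *good* if $Z_q\le2^qc_q/p$ for all $q$. This has probability at least $1-p$. Along any sequence of good samples with $n\to\infty$:

- the empirical law of each class, minus $\mu$, tends weakly to zero;
- $D_1,D_2,D_3\to0$ for all fixed patches whenever $h/\varepsilon\to\infty$, even if $h$ depends on the sample.

The rest of the upper bound is deterministic.

## D Proof of the order-rigidity theorem

### D.1 Setting

Consider a sequence of good samples with $n\to\infty$, true cones converging to a rigid cone $C_\infty$, and explanations with $\delta\to0$. Assume that
$$C'\to C_\infty,\qquad u_i:=y_i-x_i\to0\ \text{ for all but }o(n)\text{ indices}.\tag{D.1}$$
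Let $\gamma,\gamma',\gamma_\infty$ be the gauges of $C,C',C_\infty$, and put $\kappa=\gamma-\gamma'$. Regular points and normals now refer to $C_\infty$.

Fix a scale $s\to0$ with $s/(\delta+\varepsilon)\to\infty$. Choose a dyadic $h$ with $h/s\to0$ and $h/(\delta+\varepsilon)\to\infty$.

A property of indices is *typical* on a set if it fails for $o(n)$ indices with $x_i$ in that set. A property of edges is typical if the failing edges have total weight $o(n)$. By Markov's inequality, the failing edges at a typical index then have weight $o(1)$. Three kinds of exception are negligible in this sense.

- Edges with a wrong verdict have total weight $O(n\delta/h)=o(n)$.
- Edges that begin or end in a set of $o(n)$ indices are negligible, because $D_1\to0$.
- Two-edge paths whose middle index lies in such a set are negligible, by $D_1\to0$ and Cauchy–Schwarz.

Also, for $0\le v\le1$,
$$\sum_i(Mv)_i\le2L^2\sum_iv_i+o(n).\tag{D.2}$$

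### D.2 Three local lemmas

Put $r(\xi)=\kappa(\xi)/(s|\xi|_\infty)$.

**Lemma D.1** (Each policy sees the same cone error). *For every layer kernel and every continuous function $\varphi$ on $[-\infty,\infty]$, typical interior indices satisfy*
$$\sum_kw_{ik}\varphi(r(\xi_{ik}))=\int\psi\,\varphi(r)+o(1).$$
*In particular, their edges have total weight $1+o(1)$.*

*Proof.* Since $D_2\to0$, it suffices to show that $\arctan r$ has oscillation $o(1)$ on all but $o(N)$ cells. Work on one face of the cube, and group its cells into blocks of side $\ell'$. In the general case choose $\ell\ll\ell'\ll\sqrt s$, which is possible because $\ell^2\le h=o(s)$.

Put $\lambda=(d-2)\ell'$. On a block with center $\zeta$, a convex function $\phi$ exceeds a supporting affine function at $\zeta$ by at most
$$\max_j\big[\phi(\zeta+\lambda e_j)+\phi(\zeta-\lambda e_j)-2\phi(\zeta)\big].$$
Indeed, the excess is convex and nonnegative, and the block lies in the convex hull of the points $\zeta\pm\lambda e_j$.

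For Lipschitz $\phi$, these second differences telescope to $O(\ell')$ along each row of blocks. Their average is therefore $O(\ell'^2)=o(s)$. Apply this to $\gamma$ and $\gamma'$. On all but a vanishing fraction of blocks, $r$ is within $o(1)$ of an affine function.

In the polyhedral case choose $\ell\ll\ell'\ll1$. Then $r$ is affine on every block that misses a bounded number of hyperplanes, so the same conclusion holds.

Finally, the arctangent of an affine function is bounded and monotone in each coordinate. Its oscillations on the cells of a block telescope along diagonals and have average $O(\ell/\ell')\to0$. □

Let $z_0=(\xi_0,\gamma_\infty(\xi_0))$ be regular with normal $\nu$, and let $\theta>0$. By the fact quoted in Appendix A, there is a ball about $\xi_0$, of radius at most $\theta$, on which $\tilde\gamma(\xi)-\nabla\gamma_\infty(\xi_0)\cdot\xi$ is $\theta$-Lipschitz for every gauge $\tilde\gamma$ close enough to $\gamma_\infty$. A *$\theta$-patch at $z_0$* is a patch supported in the concentric ball of half the radius. For large $n$, its kernels $W^\pm$ are supported within $O(\theta)$ of $z_0$.

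**Lemma D.2** (Edge inequalities). *For any patch, typical edges of $W^\pm$ satisfy*
$$\pm\kappa(\xi_{ik})\ge-h-3\Lambda|u_k-u_i|.\tag{D.3}$$
*For a $\theta$-patch with normal $\nu$, they satisfy*
$$\pm\big[\kappa(\xi_{ik})+\nu\cdot(u_k-u_i)\big]\ge-h-\theta|u_k-u_i|.\tag{D.4}$$
*For reflected kernels, interchange $u_i$ and $u_k$.*

*Proof.* Put $z=x_k-x_i$, and let $g'$ be the defining function of $C'$. A correct verdict gives $\pm g'(z+u_k-u_i)\ge0$. Moreover $g'(z)=g(z)+\kappa(\xi_{ik})$ and $|g(z)|\le h$. The function $g'$ is $3\Lambda$-Lipschitz for large $n$, which gives (D.3). Typically $u_k-u_i\to0$, so the definition of a $\theta$-patch gives (D.4). □

**Lemma D.3** (Transversal convolution). *Let $W,W'$ be unreflected kernels of $\theta$-patches with distinct normals $\nu,\nu'$, where $\theta$ is small. There is a function $V$, independent of the signs of the kernels and bounded and Lipschitz uniformly in $n$, such that*
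$$|W*W'-V|\le K\theta\,(W*W')+K_\theta h .$$
*The constant $K$ depends only on the normals.*

*Proof.* Extend $g$ from the two patches to functions $g_1,g_2$ on $\mathbb R^d$ such that $g_1(z)-\nu\cdot z$ and $g_2(z)-\nu'\cdot z$ are $\theta$-Lipschitz. Choose a linear map $\pi:\mathbb R^d\to\mathbb R^{d-2}$ such that $z\mapsto(\nu\cdot z,-\nu'\cdot z,\pi z)$ has determinant $\pm1$. For each $w$, the map
$$H_w(z)=\big(g_1(z),\,g_2(w-z),\,\pi z\big)$$
is a bi-Lipschitz bijection of $\mathbb R^d$ with absolute Jacobian $1+O(\theta)$. Its inverse is jointly Lipschitz in $w$ and its argument. Regard the patches as functions on $\mathbb R^d$, and put
$$V_{a,b}(w)=\int\psi(z)\psi'(w-z)\Big|_{z=H_w^{-1}(a,b,\zeta)}\,d\zeta .$$
For $|a|,|b|\le1$, the integrand vanishes outside a bounded set of $\zeta$. So $V_{a,b}(w)$ is bounded and Lipschitz in $(a,b,w)$, uniformly in $n$. Changing variables shows that $(W*W')(w)$ equals $1+O(\theta)$ times the average of $V_{a,b}(w)$ over a square of side $h$ with a corner at the origin. Take $V=V_{0,0}$. □

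### D.3 Removing outliers

Fix a ball $B$ of radius $\rho$ whose concentric double $2B$ has closure in $U$. By Lemma A.1, choose regular points $z_1,\dots,z_d$ whose normals $\nu_j$ form a basis. For each $j$, choose regular points $z_{j1},\dots,z_{jd}$ whose normals $\nu_{jl}$ form a basis and differ from $\nu_j$. Scale all these points to length $\rho/8$. Below, $\theta$ is small enough that their kernels are supported in the ball of radius $\rho/4$ about the origin.

**Lemma D.4** (Self-correction). *There is $p_0>0$, depending only on $C_\infty,B,L,\Lambda$, with the following property. Suppose that at most $p_0n$ indices with $x_i\in B$ have $|u_i|>s$. Then $|u_i|=O(s)$ typically on every compact subset of $U$, and $|\kappa|=O(s)$ on all but a vanishing fraction of the unit sphere.*

*Proof.* We use two deductions, in which $H$ is any constant.

*(a) From points to the cone.* Fix a patch. Suppose that a positive proportion of indices are interior, have $|u_i|\le Hs$, and for both signs give weight at most $q+o(1)$ to edges with $|u_k|>Hs$. Then $|\kappa|=O(s)$ outside a set of $\psi$-mass $2q+o(1)$.

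To see this, choose a typical such index. By (D.3), its $+$ edges bound $r$ below and its $-$ edges bound $r$ above, each outside weight $q+o(1)$. Lemma D.1 transfers both bounds to $\psi$.

*(b) From the cone and neighbors to points.* Take $d$ $\theta$-patches whose normals form a basis, with $\theta$ small relative to that basis. Suppose that in each patch $|\kappa|=O(s)$ outside mass $1/3$. Consider a typical interior index that, for each patch and both signs, gives weight at most $1/3$ to edges with $|u_k|>Hs$. Then $|u_i|=O(s)$.

Indeed, by Lemma D.1, for each patch and sign some edge at $i$ satisfies (D.4), has $|u_k|\le Hs$, and has $|\kappa|=O(s)$. The two signs give $|\nu\cdot u_i|\le\theta|u_i|+O(s)$. This holds for a basis of normals, so the $\theta$ term can be absorbed. The deduction also holds for reflected kernels.

*Step 1: the half ball.* Fix a small $\theta$ and $\theta$-patches at all $z_j$ and $z_{jl}$. Denote their operators by $M_j^\pm$ and $M_{jl}^\pm$. Let $b_i=\mathbb I\{x_i\in B,\ |u_i|>s\}$. If $p_0$ is small, then by (D.2) the hypothesis of (a) holds in $B/2$ with $q=1/8$ for each of these patches. So they satisfy the hypothesis on $\kappa$ in (b).

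Call $k$ *$j$-sound* if $(M_{jl}^\pm b)_k\le1/3$ for all $l$ and both signs. By (b), typical $j$-sound indices in $\frac34B$ have $|u_k|=O(s)$. For typical $i$ in $B/2$, the weight that $M_j^\pm$ gives to indices that are not $j$-sound is at most
$$3\sum_{l}\big(M_j^\pm(M_{jl}^++M_{jl}^-)b\big)_i\le Kp_0+o(1).$$
Here we used $D_3\to0$ and the boundedness of $W*W'$ from Lemma D.3. The patches, and hence $K$, were fixed before $p_0$. Take $Kp_0\le1/4$. Applying (b) to the patches at $z_1,\dots,z_d$ gives $|u_i|=O(s)$ typically on $B/2$.

*Step 2: the cone.* Take finitely many patches whose open supports meet every ray and whose kernels are supported within distance $\rho/4$ of the origin. Apply (a) in $B/4$ with $q=0$. By homogeneity, $|\kappa|=O(s)$ on all but a vanishing fraction of the sphere.

*Step 3: propagation.* Let $G$ be the open set of points of $U$ having a neighborhood on which typically $|u_i|=O(s)$. It contains the interior of $B/2$. If $G\ne U$, then by connectedness some open ball in $G$ has a boundary point $x\in U\setminus G$. Let $\omega$ be its outer normal at $x$.

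By Lemma A.1, there are $d$ regular points $z$ with independent normals and $\omega\cdot z\ne0$. After scaling each one, $x+z$ or $x-z$ lies in the ball. Apply (b) near $x$, using small patches at these points and reflecting where needed. This gives $x\in G$, a contradiction. Hence $G=U$. □

### D.4 Improving the scale

**Lemma D.5** (Affine blow-up). *Under the hypothesis of Lemma D.4, along a subsequence there is an affine field $X$ such that $u_i/s-X(x_i)\to0$ typically on $B$.*

*Proof.* By Lemma D.4, there is $K_1$ such that $|u_i|\le K_1s$ typically on $2B$, and $|r|\le K_1$ on all but a vanishing fraction of directions. Put $\bar u_i=u_i/s$ if $|u_i|\le K_1s$, and $\bar u_i=0$ otherwise. Let $\bar r$ be $r$ clipped to $[-K_1,K_1]$. In this proof, $\theta$ is arbitrarily small and $K$ does not depend on it.

Take a $\theta$-patch at a regular point $z_0$ with $|z_0|\le\rho/8$ and normal $\nu$. Divide (D.4) by $s$, average over the edges at $i$, and use Lemma D.1. Typically on $\frac74B$,
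$$\big(M^-(\nu\cdot\bar u)\big)_i+\beta-K\theta\ \le\ \nu\cdot\bar u_i\ \le\ \big(M^+(\nu\cdot\bar u)\big)_i+\beta+K\theta,\tag{D.5}$$
where $\beta=|\xi_0|_\infty\int\psi\bar r$. This bounded number depends on $n$ and the patch, but not on $i$ or the sign.

*Step 1: a continuous limit.* Write $\nu_j=\sum_l\alpha_{jl}\nu_{jl}$. Apply (D.5) at $z_j$, and then at $z_{jl}$ for the neighbors of $i$, choosing the inequality according to the sign of $\alpha_{jl}$. Typically on $\frac32B$,
$$\nu_j\cdot\bar u_i\le\sum_l\alpha_{jl}\big(M_j^+M_{jl}^{\pm}(\nu_{jl}\cdot\bar u)\big)_i+\beta_j+K\theta,$$
with $\beta_j$ bounded and independent of $i$. The reverse inequality holds with all operator signs reversed, the same $\beta_j$, and $-K\theta$.

Since $D_3\to0$, each product of operators may be replaced by the corresponding $S$. Typically $(S\mathbf 1)_i=(MM'\mathbf 1)_i+o(1)=1+o(1)$. By Lemma D.3, we may therefore replace $W*W'$ by $V$ at a cost of $K\theta+o(1)$.

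The function $V$ does not depend on the signs, so the upper and lower bounds now agree up to $K\theta$. On each class $I_a$, we have shown that $\bar u_i$ is typically within $K\theta$ of $F_{a,\theta}(x_i)$, where $F_{a,\theta}$ is bounded and Lipschitz uniformly in $n$.

By Arzelà–Ascoli and a diagonal argument, we may assume that these functions converge for a sequence of values $\theta\downarrow0$. Typical points of each class are asymptotically dense. So the limits for $\theta$ and $\theta'$ differ uniformly by at most $K(\theta+\theta')$. They converge to a continuous field $X_a$ on $\frac32B$, and $\bar u_i-X_a(x_i)\to0$ typically on $I_a$.

*Step 2: the limit is affine.* Fix a regular $z$ with $|z|\le\rho/8$, and let $x\in\frac54B$. Apply (D.5) at typical indices of $I_a$ near $x$, with a small patch at $z$. By continuity,
$$\big|\nu(z)\cdot(X_{a+1}(x+z)-X_a(x))+\beta\big|\le K\theta .$$
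Since $\beta$ does not depend on $x$ or $a$, and $\theta$ is arbitrary, the quantity $\nu(z)\cdot(X_{a+1}(x+z)-X_a(x))$ does not depend on $x$ or $a$.

Replace $z$ by $\tau z$ and let $\tau\downarrow0$. The three numbers $\nu(z)\cdot(X_{a+1}(x)-X_a(x))$ are equal and sum to zero, so they vanish. The normals span $\mathbb R^d$, so $X_0=X_1=X_2=:X$. By Lemma A.2, $X$ is affine. □

### D.5 Full proof of Theorem 4.2

We show that the bound holds for every good sample. Otherwise there is a sequence of good samples and admissible explanations with $\mathrm{err}_p/(\delta+\varepsilon)\to\infty$. Taking $T$ to be the identity shows that $\mathrm{err}_p\le2\Lambda$. Hence $n\to\infty$ and $\delta\to0$. Choose $s'\to0$ with $s'<\mathrm{err}_p$ and $s'/(\delta+\varepsilon)\to\infty$.

Pass to a subsequence along which the true cones converge in $\mathcal C$ and the densities converge weakly. By Proposition 3.3, a further subsequence satisfies (D.1) after an affine change of the explanations. This change affects neither $\delta$ nor $\mathrm{err}_p$.

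Fix $d+1$ small balls in $B$ such that any choice of one point from each is uniformly affinely independent. Decrease $p_0$ so that each ball eventually contains more than $2p_0n$ points. Let $\sigma$ be the infimum of the numbers $s$ for which some affine $T$ has $|Ty_i-x_i|\le s$ for all but $p_0n$ indices with $x_i\in B$. By (D.1), $\sigma\to0$.

Any maps $T$ attaining such bounds with $s\to0$ converge to the identity. Indeed, each small ball contains an index with both $y_i-x_i\to0$ and $Ty_i-x_i\to0$. So applying these maps preserves (D.1).

We claim that $\sigma=O(\delta+\varepsilon)$. If not, pass to a subsequence with $\sigma/(\delta+\varepsilon)\to\infty$, and apply a map attaining $s=2\sigma$. Lemma D.5 gives $u_i=sX(x_i)+o(s)$ typically on $B$, with $X$ affine. Applying the further affine map $y\mapsto y-sX(y)$ makes the error $o(\sigma)$ typically on $B$. This contradicts the definition of $\sigma$.

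Now choose $s$ with $\delta+\varepsilon\ll s\ll s'$, and apply a map attaining the bound $s$. Choose a compact subset of $U$ that eventually contains all but $pn/2$ of the points. By Lemma D.4, for large $n$ we have $|u_i|\le s'$ for all but $pn$ indices, and $|\kappa|\le s'$ on all but a fraction $p$ of the sphere. The transformed cone is eventually $2\Lambda$-proper. Thus $\mathrm{err}_p\le s'$, a contradiction. □

## E Statistical lower bounds

We prove Theorem 4.1. Condition on the design and on the estimator's internal randomness.

**Part 1: consequences.** Partition $\mathbb R^d$ into cubes of side $h=c_0n/m$, with $c_0$ small. Call a queried pair *undecided* if its verdict is not determined by the cubes containing its two points. For distinct indices this requires $|g(x_i-x_k)|=O(h)$, an event of probability $O(h)$. The expected number of undecided pairs is therefore $O(c_0n)$.

Call $i$ *free* if its cube lies in $U$ and it belongs to no undecided pair. For small $c_0$, with probability at least $0.9$ there are at least $c_1n$ free indices, where $c_1>0$ depends only on $U$ and $L$.

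Condition on all the cubes and on the positions of the nonfree points. This fixes the verdicts, and hence the estimate. The free points remain independent, with densities at most $L^2h^{-d}$ on their cubes.

Divide the free indices into blocks of size $d+2$. In each block choose coefficients with
$$\max_i|\lambda_i|=1,\qquad\sum_i\lambda_i=0,\qquad\sum_i\lambda_iy_i=0.$$
For every affine $T$, we then have $\sum_i\lambda_i(Ty_i-x_i)=-\sum_i\lambda_ix_i$. The first coordinate of this sum has density at most $L^2/h$. So its absolute value is at least $h/(4L^2)$ with probability at least $1/2$, independently across blocks.

With probability tending to one, this happens in at least a third of the blocks. For every $T$, each such block contains an index with error at least $h/(4L^2(d+2))$. This proves Part 1 for small $p_1$.

**Part 2: the cone.** Let $\gamma_1$ be the gauge of an interior point of $\mathcal C$, and put $\ell=m^{-1/d}$. On the unit sphere choose $N\asymp\ell^{-(d-2)}$ disjoint caps of radius $\ell$. On cap $j$, choose a bump $\beta_j$ with values in $[0,1]$ and $C^2$ norm $O(\ell^{-2})$ that equals one on the concentric cap of half the radius, its *core*. For independent fair bits $\tau_j$, put
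$$\gamma_\tau(\xi)=\gamma_1(\xi)+|\xi|\Big(\eta_0+c_0\ell^2\sum_j\tau_j\beta_j(\xi/|\xi|)\Big).$$
Choose $\eta_0$ small, and then $c_0$ much smaller. The second term is then sublinear, and all these cones lie in $\mathcal C$.

Call a cap *seen* if some queried difference lies between the two possible boundaries over that cap. This depends only on the $x_i$ and the design. The expected number of seen caps is $O(mc_0\ell^2)=O(c_0N)$. So with probability at least $0.9$, at least half the caps are unseen. Given the points and the verdicts, the bits of the unseen caps remain independent and fair.

Put $s=c\ell^2$. Consider the invertible affine maps that satisfy Definition 2.3(1) at level $s$ and make the estimated cone $2\Lambda$-proper. If there are none, then $\mathrm{err}_p\ge s$. Otherwise choose one, and let $\hat\gamma$ be the resulting gauge. It depends only on the points and the verdicts.

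For small $p_1$, with probability tending to one, each of $d+1$ fixed small balls in general position in $U$ contains more than $2p_1n$ points. Any two maps $T,T'$ as above are then both accurate at some index in each ball. Hence $T'T^{-1}$ is within $O(s)$ of the identity, and the two gauges differ uniformly by $O(s)$. So $\mathrm{err}_p<s$ implies $|\hat\gamma-\gamma_\tau|\le Ks$ on all but a fraction $p$ of the sphere.

On the core of an unseen cap, the two possible gauges differ by $c_0\ell^2$. For at least one value of its bit, $|\hat\gamma-\gamma_\tau|\ge c_0\ell^2/2$ on at least half of the core. With probability tending to one, that value occurs for at least a third of the unseen caps. These half-cores cover a fixed positive fraction of the sphere.

Take $p_1$ below that fraction and $c<c_0/(2K)$. For large $n$, we get $\mathrm{err}_p\ge c\,m^{-2/d}$ with probability at least $0.8$ under the random choice of $\tau$. Some fixed $\tau$ therefore satisfies the claim. □
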